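# Tight Bounds on the Integrality Gap of the Linear Ordering Relaxation in Terms of Size, Treewidth and Excluded Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

Potts's linear ordering relaxation for minimizing the sum of weighted completion times on one machine under precedence constraints has integrality gap 2, as Chekuri and Motwani showed using expanders. We ask how complicated the precedence graph must be before the gap comes close to 2. We prove that the worst gap is $2-\Theta(n^{-1/2})$ on graphs with $n$ jobs, $2-\Theta(\log^2 t/t)$ on graphs of treewidth $t$, and $2-\Theta(1/(h\sqrt{\log h}))$ on graphs with no $K_h$ minor. In particular, the gap is bounded away from 2 on planar precedence graphs.

## 1 Introduction

A set of jobs is to be run on one machine. Job $j$ has a processing time $p_j\ge0$ and a weight $w_j\ge 0$, and a directed acyclic graph $G$ specifies which jobs must finish before which others start. We seek a feasible order that minimizes $\sum_j w_jC_j$, where $C_j$ is the time at which $j$ finishes. The problem is NP-hard [17]. Several 2 approximations are known [6, 7, 10, 20], and no smaller constant is possible under a variant of the Unique Games Conjecture [4].

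The standard lower bound on the optimum is the linear ordering relaxation of Potts [21]. Its integrality gap is at most 2 [10]. Chekuri and Motwani [6] built instances with $n$ jobs and gap $2-O(n^{-1/4})$ from bipartite expanders, and they singled out the role of expanders as something to be understood. Schulz and Uhan [22] later studied the gap on random bipartite instances.

In the other direction, the relaxation is closely tied to vertex cover [9, 1]. Ambühl, Mastrolilli, Mutsanas and Svensson [2] used this to round it within a factor $2-2/f$ on orders of fractional dimension $f\ge2$. This bounds the gap by $2-\Omega(1/n)$ on $n$ jobs. It gives no constant below 2 for planar precedence graphs, because Kelly's planar orders [13] have unbounded fractional dimension.

In this paper we determine what a precedence graph must contain for the gap to be near 2. Treewidth, genus and minors always refer to the underlying undirected graph, and the worst case is taken over all processing times and weights.

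| Precedence graphs | Worst integrality gap |
|---|---|
| at most $n$ jobs, at most $n$ arcs, width at most $n$, or genus at most $n$ | $2-\Theta(n^{-1/2})$ |
| treewidth at most $t$ | $2-\Theta(\log^2 t/t)$ |
| no $K_h$ minor | $2-\Theta\big(1/(h\sqrt{\log h})\big)$ |

As a consequence, a subgraph-closed class of graphs has gap bounded away from 2, over all acyclic orientations of its members, if and only if it excludes a minor. These are statements about the relaxation. We do not claim efficient algorithms that attain them.

The starting point is that a gap near 2 forces an expander in the *order*: few pairs of jobs are related, yet any two large sets contain a related pair. This follows easily from [9, 1]. The difficulty is that the *graph* may be far simpler than the order it generates. Our main result is that the gap is at most $2-\Omega(1/D)$, where $D$ is the largest average degree of a minor of $G$. The bound loses no logarithmic factor, and a five-layer construction shows that it is tight.

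We use two theorems on minors, due to Korhonen and Lokshtanov [14] and to Krivelevich and Sudakov [16]. Other borrowed ideas are credited where they appear.

## 2 Preliminaries and Notation

Let $G=(V,E)$ be the precedence graph. We write $i\preceq j$ if $i=j$ or $G$ has a path from $i$ to $j$. Two jobs are *unrelated* if neither $i\preceq j$ nor $j\preceq i$. The *width* of $G$ is the largest number of pairwise unrelated jobs. A set is *precedence closed* if it contains all predecessors of its members. The *rank* of a set $A$ is $p(A)/w(A)$.

The linear ordering relaxation has a variable $\delta_{ij}\ge0$ for each ordered pair of jobs. It minimizes $\sum_{i,j}p_iw_j\delta_{ij}$ subject to $\delta_{ij}=1$ for $i\preceq j$ and, for distinct indices,
$$\delta_{ij}+\delta_{ji}=1,\qquad \delta_{ik}\ge\delta_{ij}+\delta_{jk}-1 .$$
These constraints imply
$$\delta_{ik}\ge\delta_{jk}\quad\text{and}\quad\delta_{ki}\le\delta_{kj}\qquad\text{whenever } i\preceq j. \tag{1}$$
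Chudak and Hochbaum [7] use (1) in place of the triangle inequalities. All our proofs apply to their relaxation as well.

Let LP be the value of the relaxation and OPT the cost of an optimal schedule. Let $\operatorname{gap}(G)$ be the supremum of $\mathrm{OPT}/\mathrm{LP}$ over all $p,w$ with $\mathrm{LP}>0$.

After scaling, $p$ and $w$ are probability distributions on $V$. Draw $a$ from $p$ and $b$ from $w$ independently. The cost of a schedule is then the probability that $a$ is not later than $b$.

**Definition 1** *For distributions $p$ and $w$, let $\rho=\Pr[a\preceq b]$ and let $\sigma=1-\mathrm{OPT}$. Thus $\sigma$ is the largest probability, over all schedules, that $b$ is strictly earlier than $a$. Let*
$$\alpha(j)=p(\{i: i\preceq j\}),\qquad \beta(i)=w(\{j:i\preceq j\}).$$

Both $\alpha(b)$ and $\beta(a)$ have mean $\rho$. Scheduling a set $Y$ and its predecessors first shows that
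$$\sigma\ge p(X)\,w(Y)\qquad\text{if no } x\in X,\ y\in Y\text{ satisfy } x\preceq y. \tag{2}$$
So a small $\rho$ says that the order is sparse, and a small $\sigma$ says that it expands.

**Definition 2** *Let $\eta(G)$ be the minimum of $\max(\rho,\sigma)$ over all distributions $p,w$ on $V$.*

By (2), $\rho=0$ forces $\sigma=1$, so $0<\eta(G)\le1$. A schedule of any subset of the jobs extends to a schedule of all jobs. Hence passing to the order induced on a subset cannot decrease $\eta$.

**Definition 3** *Let $D(G)$ be the largest average degree of a minor of $G$, or 2 if that is larger.*

Attaching a leaf to $G$ does not change $D(G)$.

## 3 A Characterization of the Integrality Gap

We first reduce the study of the gap to that of $\eta$. We need one known fact, due to Correa and Schulz [9] and Ambühl and Mastrolilli [1]. There is a graph whose nodes are the ordered pairs $(i,j)$ of unrelated jobs, with weights $p_iw_j$, such that the minimum weight of a vertex cover is $\mathrm{OPT}-\rho$, and every feasible $\delta$ is a fractional vertex cover. Rounding up the values that are at least $1/2$ gives
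$$\mathrm{OPT}-\rho\le2(\mathrm{LP}-\rho). \tag{3}$$

**Theorem 1** *For every precedence graph, $\eta(G)\le 2-\operatorname{gap}(G)\le4\eta(G)$.*

**Proof:** Write $\eta=\eta(G)$. Take $p,w$ attaining $\eta$ and set $\delta_{ij}=1/2$ on unrelated pairs, as in [6]. This solution is feasible and has value at most $(1+\rho)/2$. Therefore $\operatorname{gap}(G)\ge2(1-\sigma)/(1+\rho)\ge2-4\eta$.

For the other inequality we may assume, by continuity, that all $p_j$ and $w_j$ are positive. We show by induction on $|U|$ that $\mathrm{OPT}(U)\le(2-\eta)\mathrm{LP}(U)$ for the instance induced on any $U\subseteq V$. Following Sidney [23], let $I$ be a nonempty precedence closed subset of $U$ of minimum rank $r$.

Suppose $I=U$, and scale so that $p(U)=w(U)=1$. Let $\delta$ be optimal. By (1), each set $\{j:\delta_{jk}>\theta\}$ is precedence closed, so its $p$-measure is at least its $w$-measure. Integrating over $\theta$ and averaging over $k$ gives $\mathrm{LP}\ge\sum_{j,k}w_jw_k\delta_{jk}\ge1/2$. Hence $2\mathrm{LP}-\mathrm{OPT}\ge\sigma$. By (3) it is also at least $\rho$. Since $\mathrm{LP}\le1$, we get $2\mathrm{LP}-\mathrm{OPT}\ge\eta\,\mathrm{LP}$.

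Now suppose that $J=U-I$ is nonempty. Scheduling $I$ first gives
$$\mathrm{OPT}(U)\le \mathrm{OPT}(I)+p(I)w(J)+\mathrm{OPT}(J).$$
It suffices to prove the reverse inequality for LP, which is known [9]. The pairs between $I$ and $J$ contribute
$$p(I)w(J)+\sum_{i\in I,\,j\in J}\delta_{ji}(p_jw_i-p_iw_j)$$
to the objective. For fixed $i$, the set $\{j\in J:\delta_{ji}>\theta\}$ is precedence closed in $J$, so it satisfies $p\ge rw$. For fixed $j$, the set $\{i\in I:\delta_{ji}>\theta\}$ has a precedence closed complement in $I$, so it satisfies $p\le rw$. Thus
$$\sum\delta_{ji}p_jw_i\ \ge\ r\sum\delta_{ji}w_jw_i\ \ge\ \sum\delta_{ji}w_jp_i ,$$
and the contribution is at least $p(I)w(J)$. □

## 4 Bounded Width and Bounded Treewidth

In this section $p,w$ attain $\eta=\eta(G)$, so $\rho,\sigma\le\eta$.

**Lemma 1** *If $G$ has width at most $n$, then $\eta\ge1/(8\sqrt n)$.*

**Proof:** We may assume $\eta\le1/8$. The jobs with $\alpha(j)\le2\eta$ have total weight at least $1/2$. By Dilworth's theorem they can be divided into $n$ chains. Let $r=\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$, and let $Y$ be the union of the $\min(r,n)$ heaviest chains. The set $Y$ and its predecessors have $p$-measure at most $2\eta r\le1/2$. By (2), $\eta\ge\frac14\min(1,r/n)$. It follows that $\eta^2\ge1/(32n)$. □

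For treewidth, we describe each job by the vertices of a separator to which it is related. This leads to a question about large rectangles for set disjointness under product distributions. That question goes back to Babai, Frankl and Simon [3], and rectangle bounds of the form we need are due to Hunter, Milojević, Sudakov and Tomon [11, 12]. We give a direct proof in our setting.

**Lemma 2** *If $G$ has treewidth at most $t$, where $t\ge2$, then $\eta=\Omega(\log^2t/t)$.*

**Proof:** We may assume $\eta\le1/40$. There is a set $S$ of at most $t+1$ jobs such that every component $C$ of $G-S$ has $p(C)+w(C)\le1$. The probability that $a$ and $b$ lie in the same component is $\sum_C p(C)w(C)\le\frac14\sum_C(p(C)+w(C))^2\le1/2$. Put
$$S_i=\{s\in S:i\preceq s\},\qquad T_j=\{s\in S:s\preceq j\}.$$

Let $r=\lceil\sqrt{(t+1)/\eta}\,\rceil$. Independently draw $a_1,\dots,a_r$ from $p$ and $b_1,\dots,b_r$ from $w$. Let $U=\bigcup_l S_{a_l}$ and $W=\bigcup_l T_{b_l}$. Label the jobs of $U-W$ *late* and those of $W-U$ *early*. Label every other job of $S$, and every component of $G-S$, by an independent fair coin.

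Let $X$ consist of the jobs $i$ for which all of $S_i$ is late and, if $i\notin S$, the component of $i$ is late. Define $Y$ in the same way using $T_j$ and early. A path from $X$ to $Y$ could neither meet $S$ nor stay within one component. So (2) gives $\sigma\ge\Pr[a\in X,\ b\in Y]$.

For a pair with $a\not\preceq b$, let $\mathcal E$ be the event that $a_l\not\preceq b$ and $a\not\preceq b_l$ for every $l$. Let $z(a,b)$ be the expectation of $|S_a-U|+|T_b-W|$ conditioned on $\mathcal E$.

Fix $b$ and draw $a$ conditioned on $a\not\preceq b$. Then $a$ and the conditioned samples $a_1,\dots,a_r$ are independent and identically distributed. By symmetry, the expected size of $S_a-U$ is at most $|S|/(r+1)$. The same argument applies to $T_b-W$. By Markov's inequality, the pairs with $a\not\preceq b$ and $z(a,b)>20|S|/r$ have probability at most $1/10$.

It follows that, with probability at least $1-\frac12-\frac1{40}-\frac2{20}-\frac1{10}>\frac15$, the pair $(a,b)$ has all of these properties:

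- $a$ and $b$ do not lie in the same component, and $a\not\preceq b$;
- $\beta(a)\le20\eta$ and $\alpha(b)\le20\eta$;
- $z(a,b)\le20|S|/r$.

Fix such a pair. The event $\mathcal E$ has probability at least $(1-20\eta)^{2r}\ge e^{-80\eta r}$. When it occurs, the sets $S_a\cap W$, $T_b\cap U$ and $S_a\cap T_b$ are empty. Then $a\in X$ and $b\in Y$ provided that at most $|S_a-U|+|T_b-W|+2$ distinct coins fall the right way. By Jensen's inequality,
$$\eta\ \ge\ \sigma\ \ge\ \tfrac1{20}\exp\!\big(-80\eta r-20|S|/r\big)\ \ge\ \tfrac1{20}\exp\!\big(-180\sqrt{\eta(t+1)}\big).$$
Either $\eta\ge t^{-1/2}$, or $180\sqrt{\eta(t+1)}\ge\ln(\sqrt t/20)$. In both cases the lemma follows for large $t$. For bounded $t$, the displayed inequality bounds $\eta$ below by a positive constant. □

## 5 Excluded Minors

We now prove that $\eta(G)=\Omega(1/D)$, where $D=D(G)$. The proof has three steps. First we get a crude polynomial bound. Next we get a sharp bound for nearly regular instances, which improves as the instance becomes sparser. Finally we use the crude bound to find a nearly regular subinstance, and the gain in sparsity pays for the measure that is discarded.

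The crude bound uses the following result [14, Theorem 1.1]. If a graph $\Gamma$ does not contain $H$ as an induced minor, then it has a set of
$$O\Big(|V(H)|^2\sqrt{|V(H)|+|E(H)|}\,\sqrt{|E(\Gamma)|}\Big)$$
vertices whose removal leaves components with at most $\frac23|V(\Gamma)|$ vertices each. The passage through a subdivided clique below follows Lee [19].

**Lemma 3** *There is an absolute constant $c_1>0$ such that, for all distributions $p,w$, either $\sigma\ge1/16$ or $\rho\ge c_1D^{-10}$.*

**Proof:** By continuity we may assume that $p$ and $w$ are rational, with common denominator $N$. Form $G^+$ by attaching to each job $j$, as leaves, $Np_j$ new sources and $Nw_j$ new sinks. Let $\Gamma$ be the bipartite graph that joins a new source to each new sink it can reach. It has $N$ vertices on each side and $\rho N^2$ edges.

Let $h=\lfloor D\rfloor+2$, so that $G^+$ has no $K_h$ minor. Let $H$ be $K_h$ with every edge subdivided three times. We claim that $H$ is not an induced minor of $\Gamma$.

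For a connected set $Z$ in $\Gamma$, let $R(Z)$ consist of $Z$ and all vertices on directed paths of $G^+$ between members of $Z$. This set is connected in $G^+$. If $Z$ and $Z'$ are disjoint and nonadjacent in $\Gamma$, then $R(Z)$ and $R(Z')$ are disjoint. Indeed, a common vertex cannot be a new leaf, and any other common vertex would give a path from a source in $Z$ to a sink in $Z'$.

Suppose that $\Gamma$ has an induced minor model of $H$. For a vertex $i$ of $K_h$, let $Z_i$ be the union of the branch sets of $i$ and its neighbors in $H$. For an edge $ij$, let $Z_{ij}$ be the union of the three branch sets that subdivide it. The sets $R(Z_i)$ are pairwise disjoint, and so are the sets $R(Z_{ij})$. Moreover, $R(Z_{ij})$ meets $R(Z_l)$ exactly when $l\in\{i,j\}$. This yields a $K_h$ minor in $G^+$, which proves the claim.

So $\Gamma$ has a separator of size $O(h^5\sqrt\rho\,N)$. If $\rho<c_1D^{-10}$ and $c_1$ is small, the size is at most $N/10$. The remaining components can then be grouped into two parts with at least $N/2$ vertices each. At least $0.9N$ sources and $0.9N$ sinks remain. Hence one part contains at least $N/4$ sources while the other contains at least $N/4$ sinks. Applying (2) to the jobs to which these are attached gives $\sigma\ge1/16$. □

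The next lemma handles the nearly regular case. It is proved in Section 5.1.

**Lemma 4** *For every $\gamma\in(0,1]$ there is $c>0$ with the following property. Let $0<\lambda\le s\le c$. Suppose that $\alpha(j)\le\lambda$ whenever $w_j>0$, that $\beta(i)\le\lambda$ whenever $p_i>0$, and that $\rho\ge\gamma\lambda$ and $\sigma\le s$. Then*
$$D\ge \frac cs\Big(\frac s\lambda\Big)^{1/4}.$$

**Theorem 2** *For every precedence graph, $\eta(G)=\Omega(1/D(G))$.*

**Proof:** Let $p,w$ attain $\eta=\eta(G)$. We may assume that $\eta\le1/D$ and that $\eta$ is below a suitable absolute constant.

For $A,B\subseteq V$ let $x(A,B)=p(A)w(B)$. Let $\rho(A,B)$ and $\sigma(A,B)$ be the parameters obtained by conditioning $p$ on $A$ and $w$ on $B$. By Definition 1,
$$\sigma(A,B)\le\eta/x(A,B).$$
Call $(A,B)$ *admissible* if $x(A,B)\ge32\eta$. By Lemma 3, every admissible pair has $\rho(A,B)\ge c_1\eta^{10}$.

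Choose an admissible pair that minimizes $\rho(A,B)/x(A,B)^{20}$. Write $x=x(A,B)$ and $\rho_0=\rho(A,B)$. Comparison with $(V,V)$ gives
$$c_1\eta^{10}\le\rho_0\le\eta x^{20}. \tag{4}$$
For $\eta\le c_1$ this implies $x\ge\sqrt\eta$.

Compute $\alpha$ and $\beta$ for the distributions conditioned on $A$ and $B$. Let
$$A'=\{i\in A:\beta(i)\le2\rho_0\},\qquad B'=\{j\in B:\alpha(j)\le2\rho_0\}.$$
By Markov's inequality, $p(A')\ge p(A)/2$ and $w(B')\ge w(B)/2$. So $x(A',B')\ge x/4\ge32\eta$, and $(A',B')$ is admissible. Minimality now gives $\rho(A',B')\ge4^{-20}\rho_0$.

Condition on $A'$ and $B'$. The hypotheses of Lemma 4 hold with
$$\lambda=4\rho_0,\qquad s=4\eta/x\le4\sqrt\eta,\qquad\gamma=4^{-21}.$$
By (4), $s/\lambda\ge x^{-21}\ge1$. We conclude that
$$D\ \ge\ c\cdot\frac{x}{4\eta}\cdot x^{-21/4}\ \ge\ \frac{c}{4\eta}.\qquad\square$$

### 5.1 Constructing the Minor

We will build a minor that is an expander in the ordinary sense, and then apply the following result [16, Theorem 4.1]. Suppose that $\tau\ge10$ and that, in a graph on $n$ vertices, every set $Y$ of at most $n/(8\tau)$ vertices has at least $\tau|Y|$ external neighbors. Then the graph has a minor of average degree $\Omega\big(\sqrt{n\tau\log\tau/\log n}\big)$.

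Our minor comes from the Voronoi cells of a random sample. Such cells are used to bound the VC-dimension of balls in minor-free digraphs [18], and the sampling is in the style of Clarkson and Shor [8].

**Proof of Lemma 4:** Implicit constants in this proof depend on $\gamma$, and $c$ is taken sufficiently small.

*The cells.* Let $N=\lfloor1/(4\lambda)\rfloor$. Draw $b_1,\dots,b_{2N}$ independently from $w$, and attach a new sink $z_i$ to each $b_i$. The cell $L_i$ consists of the vertices that reach $z_i$ but reach no $z_l$ with $l<i$. The cells are disjoint. Each is connected, because a path from a vertex of $L_i$ to $z_i$ stays in $L_i$.

For $i\le j$, say that $i$ *owns* a job $v$ *at time* $j$ if $v\preceq b_i$ and $v\not\preceq b_l$ for all other $l\le j$. Suppose that $i$ owns $v$ at time $j-1$ and that $v\preceq b_j$. A path from $v$ to $z_j$ starts in $L_i$, ends in $L_j$, and lies in $L_i\cup L_j$. So these two cells are adjacent.

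*Many cells own a large set.* Let $\pi_i$ be the $p$-measure of the jobs owned by $i$ at time $2N$. Then $\pi_i\le\lambda$, and
$$\mathbf E\,\pi_i=\sum_v p_v\,\beta(v)(1-\beta(v))^{2N-1}\ge\rho(1-2N\lambda)\ge\gamma\lambda/2 .$$
Hence $\pi_i\ge\gamma\lambda/4$ with probability at least $\gamma/4$. Let $P=\{i\le N:\pi_i\ge\gamma\lambda/4\}$. Since $|P|\le N$, we have $|P|\ge\gamma N/8$ with probability at least $\gamma/8$.

*Small sets of cells have many neighbors.* Put
$$Q=\{N+1,\dots,2N\},\qquad \zeta=\gamma/160,\qquad \xi=8^{-1/\zeta}.$$
For $T\subseteq\{1,\dots,N\}$ and $j\in Q$, let $X(T,j)$ be the set of jobs owned by members of $T$ at time $j-1$. This set is determined by $b_1,\dots,b_{j-1}$. Say that $j$ *fails* for $T$ if $p(X(T,j))\ge s/\xi$ and no $v\in X(T,j)$ satisfies $v\preceq b_j$.

By (2), $j$ fails with probability at most $\xi$, whatever the earlier draws were. So the probability that some $T$ has at least $\zeta N$ failures is at most $2^N\cdot2^N\xi^{\zeta N}=2^{-N}<\gamma/8$. Fix an outcome in which no $T$ has that many failures and $|P|\ge\gamma N/8$.

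Let $k=\lceil4s/(\xi\gamma\lambda)\rceil$. Then $k=\Theta(s/\lambda)$ and $k/N=O(s)$. If $T\subseteq P$ and $|T|\ge k$, then $p(X(T,j))\ge s/\xi$ for every $j\in Q$. Contract the cells indexed by $P\cup Q$, and keep only the edges between $P$ and $Q$. In this bipartite minor, any $k$ vertices of $P$ together have more than $(1-\zeta)N$ neighbors in $Q$.

*Passing to an expander.* Take a maximal matching in the bipartite minor. It misses fewer than $k$ vertices of $P$ or fewer than $\zeta N$ vertices of $Q$. So its size $n$ is at least $\gamma N/16=10\zeta N$. Contract its edges and delete the unmatched vertices. In the resulting graph $F$ on $n$ vertices, any $k$ vertices and their neighbors cover at least $0.9n$ vertices.

Let $\tau=n/(8k)$. Then $\tau=\Omega(1/s)$, so $\tau\ge10$. Let $Z$ be a maximal set, possibly empty, with $|Z|<k$ and at most $\tau|Z|$ external neighbors in $F$.

Suppose that a nonempty set $Y$ of at most $k$ vertices of $F-Z$ had fewer than $\tau|Y|$ external neighbors in $F-Z$. Then $Z\cup Y$ would have at most $\tau|Z\cup Y|$ external neighbors in $F$, and maximality would force $|Z\cup Y|\ge k$. But $Z\cup Y$ and its neighbors would cover at most $2k(\tau+1)<0.9n$ vertices, a contradiction.

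Thus $F-Z$ satisfies the hypothesis of [16]. Its order $n'$ lies between $n/2$ and $n$, so $n'/\tau\ge4k$. Since $\ln\tau>2$,
$$\frac{\ln n'}{\ln\tau}\le1+\tfrac12\ln\frac{n'}\tau\le\Big(\frac{n'}\tau\Big)^{1/2}.$$
Therefore $D=\Omega\big(\tau(n'/\tau)^{1/4}\big)=\Omega\big(s^{-1}(s/\lambda)^{1/4}\big)$. □

## 6 Matching Instances

The instances in this section send all precedence constraints through a small set $S$ of jobs with zero processing time and zero weight. The first is built on the distribution used for set disjointness in [3].

**Lemma 5** *For every $t\ge2$ there is a precedence graph of treewidth at most $t$ with $\eta=O(\log^2t/t)$.*

**Proof:** Let $|S|=t$ and $d=\lceil\log_2t\rceil$. Let $A$ and $B$ be two copies of $S^d$. Each job of $A$ has arcs to its entries, and each job of $B$ has arcs from its entries. The set $S$ meets every arc, so the treewidth is at most $t$.

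Let $p$ be uniform on $A$ and $w$ uniform on $B$. Then $\rho\le d^2/t$. If a schedule puts $b$ before $a$, then it puts all $d$ entries of $b$ strictly before all $d$ entries of $a$. The $2d$ entries are independent and identically distributed. Hence $\sigma\le\binom{2d}{d}^{-1}\le1/t$. □

To reduce the number of arcs and the size of the clique minors, we keep only a random sample of the tuples and combine them in pairs. Let $k$ be a large integer and set
$$d=\lceil7\log_2k\rceil,\qquad t=kd^2,\qquad M=\lfloor k^{7/4}\rfloor,\qquad q=k^2/M^2 .$$
The random graph $G_k$ has five layers $A,A',S,B',B$, with $|S|=t$ and $|A'|=|B'|=M$.

- Each job of $A'$ draws $d$ independent uniform elements of $S$ and has arcs to them.
- Let $\Gamma_A$ be a random graph on $A'$ in which each edge is present independently with probability $q$. The layer $A$ has one job for each edge of $\Gamma_A$, with arcs to the two ends of that edge.
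- The layers $B'$ and $B$ and the graph $\Gamma_B$ are built independently in the same way, with the arcs reversed.

Let $p$ be uniform on $A$ and $w$ uniform on $B$. The *support* of a job outside $S$ is the set of jobs of $S$ to which it is related.

**Lemma 6** *With probability at least $1/2-o(1)$, the graph $G_k$ has $O(k^2)$ jobs and arcs, and $\rho,\sigma=O(1/k)$.*

**Proof:** With probability $1-o(1)$, the following properties hold for $A$ and $A'$, and likewise for $B$ and $B'$.

(a) We have $k^2/3\le|A|\le k^2$, and all degrees in $\Gamma_A$ are at most $2qM$.

(b) Any $j\le t$ vertices span at most $4j$ edges of $\Gamma_A$.

(c) Any set of $i\le t/2$ jobs of $S$ contains the supports of at most $6i/d$ jobs of $A'$.

(d) Any set of $t-i$ jobs of $S$ contains the supports of at most $6Me^{-di/t}+2t$ jobs of $A'$.

Property (a) follows from the Chernoff bound. Property (b) fails with probability at most $\sum_{j\ge1}(M(tq)^4)^j$, and $M(tq)^4=O(d^8k^{-1/4})$.

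For (c), fix $i\ge1$ and put $y=t/i\ge2$ and $j=\lfloor6i/d\rfloor+1$. We have $\binom ti\le y^{3i}\le y^{dj/2}$ and $M^j\le y^{dj/4}$. So (c) fails for this $i$ with probability at most
$$\binom tiM^jy^{-dj}\le2^{-d/4}\le k^{-7/4}=o(1/t).$$
For (d), a binomial variable reaches a value $R$ that is at least six times its mean with probability at most $2^{-R}$. A union bound over the $2^t$ subsets of $S$ finishes the argument.

By (a), there are $O(k^2)$ jobs and arcs. The supports of a potential job of $A$ and a potential job of $B$ meet with probability at most $4d^2/t=4/k$. So the expected number of related pairs in $A\times B$ is at most $k^3$. With probability at least $1/2$ the number is at most $2k^3$, and then (a) gives $\rho\le18/k$.

It remains to bound $\sigma$. Fix a schedule. Let $f(a)$ be the least $i$ such that the support of $a$ lies among the last $i$ jobs of $S$ in the schedule. Define $g(b)$ in the same way using the first $i$ jobs. Properties (a)–(c) give
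$$\Pr[f(a)\le y]\le\frac{72y}{dk^2}\qquad(0\le y\le t/2).$$
Properties (a) and (d) give
$$\Pr[g(b)\le t-i]\le18e^{-di/t}+6t/M .$$
If $b$ is earlier than $a$, then $f(a)+g(b)\le t$, so one of the two terms is at most $t/2$. By independence, the probability that $f(a)\le t/2$ and $g(b)\le t-f(a)$ is at most
$$18\int_0^\infty\frac dt\,e^{-dy/t}\,\frac{72y}{dk^2}\,\mathrm dy+\frac{6t}M\cdot\frac{36t}{dk^2}=O\Big(\frac t{d^2k^2}+\frac{d^3}M\Big)=O(1/k).$$
The case $g(b)\le t/2$ is symmetric. □

The next proof adapts the counting argument of Bollobás, Catlin and Erdős [5].

**Lemma 7** *With probability $1-o(1)$, the graph $G_k$ has no $K_h$ minor for $h=\lceil24k/\sqrt{\ln k}\,\rceil$.*

**Proof:** The undirected graph $G_k$ is a subdivision of a graph $G'$ on $A'\cup S\cup B'$. The edges of $G'$ are those of $\Gamma_A\cup\Gamma_B$ and at most $2Md$ others. Since $h\ge4$, it suffices to exclude a $K_h$ minor in $G'$. This graph has at most $3M$ vertices.

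Fix $h$ disjoint sets of vertices of $G'$. At least $h/2$ of them have size at most $6M/h$. Two such sets are joined by no edge of $\Gamma_A\cup\Gamma_B$ with probability at least
$$(1-q)^{36M^2/h^2}\ge e^{-72k^2/h^2}\ge k^{-1/8}.$$
These events are independent for different pairs of sets. The expected number that occur is at least $h^2k^{-1/8}/9\ge k^{1.8}$. So, except with probability $\exp(-k^{1.8}/8)$, at least $k^{1.8}/2>2Md$ of them occur. In that case some two of the sets are nonadjacent in $G'$.

There are at most $(h+1)^{3M}=\exp(O(k^{1.75}\ln k))$ ways to choose the sets, and a union bound completes the proof. □

We can now combine the upper and lower bounds.

**Theorem 3** *As the parameter tends to infinity, the supremum of $\operatorname{gap}(G)$ is*

1. *$2-\Theta(n^{-1/2})$ over graphs with at most $n$ jobs, and likewise over graphs with at most $n$ arcs, width at most $n$, or genus at most $n$;*
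2. *$2-\Theta(\log^2t/t)$ over graphs of treewidth at most $t$;*
3. *$2-\Theta(1/(h\sqrt{\log h}))$ over graphs with no $K_h$ minor.*

**Proof:** By Theorem 1 it suffices to estimate the infimum of $\eta$ over each class.

For part 1, Lemma 1 gives $\eta=\Omega(n^{-1/2})$ when the width or the number of jobs is at most $n$. A graph with at most $n$ arcs has $D=O(\sqrt n)$, and by Euler's formula so does a graph of genus at most $n$. Theorem 2 covers these two cases. The matching instance is given by Lemma 6 with $k=\Theta(\sqrt n)$, since genus is at most the number of arcs.

Part 2 follows from Lemmas 2 and 5.

For part 3, a graph with no $K_h$ minor has $D=O(h\sqrt{\log h})$ by the theorem of Kostochka [15] and Thomason [24], so Theorem 2 applies. The matching instance is given by Lemmas 6 and 7 with $k=\Theta(h\sqrt{\log h})$. □

**Corollary 1** *Let $\mathcal C$ be a class of undirected graphs that is closed under taking subgraphs. The gap is bounded away from 2 on the acyclic orientations of members of $\mathcal C$ if and only if some graph is a minor of no member of $\mathcal C$.*

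**Proof:** If a minor is excluded, apply Theorems 1 and 2 and the bound of Kostochka and Thomason. Otherwise, let $H$ be the bipartite graph of related pairs in $A\times B$ from Lemma 5. Some member of $\mathcal C$ is a model of $H$, consisting of one rooted tree for each vertex and one edge for each edge.

Orient the trees of $A$ away from their roots, the trees of $B$ toward their roots, and the other edges from $A$ to $B$. The order on the roots is the order on $A\cup B$ in Lemma 5. So $\eta=O(\log^2t/t)$, and $t$ is arbitrary. □

## 7 Conclusions

A gap of $2-\varepsilon$ requires $\Omega(\varepsilon^{-2})$ jobs, treewidth $\Omega(\varepsilon^{-1}\log^2(1/\varepsilon))$, and a clique minor of order $\Omega(\varepsilon^{-1}/\sqrt{\log(1/\varepsilon)})$. Each of these bounds is attained up to a constant factor.

The constant in Theorem 2 is very small, and it would be interesting to know the exact gap on planar precedence graphs. Our proof of that theorem shows only that a good schedule exists. We leave open whether a schedule of cost $(2-\Omega(1/D))\,\mathrm{LP}$ can be found in time polynomial in the input size, with no dependence on $D$. One can also ask for the corresponding rates for stronger linear and semidefinite relaxations.
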